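# HOW MANY DICTIONARY ITEMS DOES A NEURON LEARN? A SHARP TRANSITION FOR NORM-CONTROLLED AUTO-ENCODERS FROM RANDOM INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The existing analysis of norm-controlled ReLU auto-encoders follows neurons that start close to a dictionary item. Under Gaussian initialization such neurons are exponentially rare. We determine what a typical neuron learns. Trained against its own residual, it converges to a normalized sum of items, and the number of summands has a sharp transition in the row norm $c$.

Let there be $k$ items and write $c^2=2\beta\log k$. For $\beta<1$ the sum has $k^{1-\beta+o(1)}$ terms, and recovering an orthonormal dictionary takes width $\exp(k^{1-\beta+o(1)})$. For $\beta>1$ the number of terms has a size-biased Borel limit law, and the necessary and sufficient width is asymptotic to $\frac{\beta e^{1/\beta}}{\beta-1}k\log k$. The transition is at the same place when the bias is trained by ordinary gradient flow. Finally, when neurons share one residual, a network of large norm can reach zero loss with each neuron firing on a single item, although no weight vector is close to any item.

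## 1 INTRODUCTION

Consider the weight-tied auto-encoder
$$\hat x=W^T(Wx+b)_+,\qquad W\in\mathbb R^{n\times d},$$
trained on squared loss, where each sample is a noisy copy of one of $k$ dictionary items. The paper *Demystifying overcomplete nonlinear auto-encoders*, cited below as [D], studies a version of SGD with two distinctive features.

**Norm control.** Every row of $W$ is kept at norm $c$. The guarantee in [D] allows any $c$ between $3/2$ and $\sqrt{6k}$, and its width requirement does not depend on this choice.

**Self-tuned thresholds.** Each bias is reset by a Newton step, so no firing threshold has to be supplied.

That analysis waits for initialization to place a neuron in a small cap around each item, which takes more than $k^{d-3}$ neurons. The remaining neurons are set aside as useless. They make up almost the whole network, so we ask:

- What does a typical randomly initialized neuron converge to?
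- When does its threshold single out one item, and what width is then needed?

The loss alone cannot answer these questions. For a noiseless orthonormal dictionary, a single neuron has $2^k-1$ global minimizers, one for each normalized sum of items (see the Appendix). The choice among them is made by the dynamics.

## 2 PRELIMINARIES

**Notation.** Throughout, $c\ge3/2$, $\kappa=c^2$ and $q=1-1/\kappa$. We write a neuron's weight as $cu$ with $\|u\|=1$, and its bias as $-c\theta$. It fires on $x$ when $h=\langle u,x\rangle-\theta$ is positive. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

### 2.1 NORM-CONTROLLED SGD TRAINING

**Algorithm 1.** Independently for each neuron, draw $\zeta\sim N(0,I_d)$ and set $u^0=\zeta/\|\zeta\|$, $\theta^0=qE\langle u^0,x\rangle$. At step $t$, draw a sample $x$ and set
$$u^{t+1}\propto u^t+\eta_t1_{\{h>0\}}\big(\langle r,u^t\rangle x+hr\big),\qquad
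\theta^{t+1}=q\,E_{x'}\big[\langle u^{t+1},x'\rangle\,\big|\,\langle u^t,x'\rangle>\theta^t\big].$$
The threshold is unchanged if the conditioning event is null. We use $\eta_t=c'/(t+t_o)$ with $c'\ge k\kappa$.

The bias rule is the population rule of [D], read as a conditional expectation, as it is in the proof of Lemma 4 there.

**Comment on the residual.** There are two choices of $r$:

- the neuron's *own residual*, $r=x-\kappa hu$;
- the *shared residual*, $r=x-\hat x$.

The algorithm in [D] is stated with the second, but the proof of its Theorem 2 substitutes the first. They agree when no other neuron fires on $x$. Our Theorems 1–3 concern own residuals. Theorem 4 shows that the distinction matters.

**Order of limits.** In asymptotic statements, $t_o$ is sufficiently large in terms of all other parameters, including $n$. We do not quantify it.

### 2.2 THE DICTIONARY MODEL

Samples are $x=\mu_J+\epsilon$, with $J$ uniform on $[k]$. The items $\mu_j$ are unit vectors with $|\langle\mu_j,\mu_l\rangle|\le\lambda<1$ for $j\ne l$. The noise is independent of $J$, centered, has covariance $\sigma^2I$, and satisfies $\|\epsilon\|\le\rho$. The *clean model* is the case $\lambda=\rho=0$.

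A network *recovers the dictionary* if every item is, up to sign, the limit of some neuron's direction.

## 3 MAIN RESULTS

Put $z_j=\langle u,\mu_j\rangle$. Order the initial values as $z_{(1)}\ge\dots\ge z_{(k)}$, and let $\bar z_m$ be the mean of the first $m$. Define
$$D_m=z_{(m)}-q\bar z_m,\qquad M=\max\{m:D_m>0\},\qquad \Gamma=\min_{m\ge M}|D_m|,$$
with $M=0$ if no $D_m$ is positive. Let $S$ index the top $M$ items. Note that $D_m>0$ forces $z_{(m)}>0$, and that $M\ge1$ exactly when $z_{(1)}>0$. Call the initialization *regular* if
$$M\ge1,\qquad \rho<\Gamma/8,\qquad \chi:=\lambda\big(1+2(M-1)\kappa\big)\le1/8 .$$
In the clean model, almost every initialization with $z_{(1)}>0$ is regular.

**Theorem 1 (The limit of a neuron).** *Fix a regular initialization. There is an event $\mathcal F$, whose probability tends to one as $t_o\to\infty$, on which:*

- *from step $k$ on, the neuron fires exactly on the samples with $J\in S$;*
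- *$u^t$ converges to a unit vector $v_S$ with $\sin^2\angle(v_S,\sum_{j\in S}\mu_j)\le2\chi$.*

*Moreover, $E[\sin^2\angle(u^t,v_S)\mid\mathcal F]=O(1/t)$. If $S=\{j\}$, then $v_S=\mu_j$. If $M\ge2$, then $v_S$ is not parallel to any item.*

**Theorem 2 (The transition).** *Let $k\to\infty$ and $c^2/(2\log k)\to\beta$. Fix a small $\delta>0$.*

*(a) Suppose $1<\beta\le\infty$, $\lambda=o(\log^{-2}k)$ and $\rho=o(c^{-2}\sqrt{(\log k)/d})$. Then initialization is regular with probability tending to one. With $\alpha=1/\beta$,*
$$\Pr(M=m)\to(1-\alpha)\,e^{-\alpha m}\frac{(\alpha m)^{m-1}}{(m-1)!},\qquad m\ge1. \tag{1}$$
*Put $p=(1-\alpha)e^{-\alpha}$. The probability of recovery tends to one if $n\ge(1+\delta)p^{-1}k\log k$, and to zero if $n\le(1-\delta)p^{-1}k\log k$.*

*(b) Suppose $0\le\beta<1$ and the model is clean. Then $\log M/\log k\to1-\beta$ in probability. The probability of recovery tends to one if $\log n\ge k^{1-\beta+\delta}$, and to zero if $\log n\le k^{1-\beta-\delta}$.*

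**Interpretation.** The range of norms allowed in [D] contains two different regimes. At $c=3/2$, a neuron averages $k^{1-o(1)}$ items. At $c^2=4\log k$, about 30% of neurons learn a single item, and width $3.3\,k\log k$ suffices asymptotically. Neither width threshold depends on $d$.

The coherence condition in (a) is much weaker than the condition $\lambda\le1/(8k)$ of [D], and it permits $k\gg d$. The noise condition follows from the bound $\rho\le1/(6k)$ of [D] whenever $c^2\sqrt d=o(k\sqrt{\log k})$.

The transition does not depend on the Newton rule. Let each neuron instead follow the gradient flow of its own population loss, with its weight on the sphere of radius $c$, initial bias zero, and equal rates for weight and bias. An item is switched off when its preactivation reaches zero.

**Theorem 3 (Gradient-trained bias).** *In the clean model, almost every neuron with $z_{(1)}>0$ converges to the normalized sum of its top $M'$ items, for some $M'\ge M$. Let $k\to\infty$ and $c^2/(2\log k)\to\beta$.*

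- *If $\beta<1$, then $\log M'/\log k\to1-\beta$ in probability, and recovery needs width at least $\exp(k^{1-\beta-o(1)})$.*
- *If $\beta>1$, then $M'$ is bounded in probability and $\liminf\Pr(M'=1)>0$. The width needed for recovery has order $k\log k$.*

**What a shared residual changes.** If the sets $S$ of different regular neurons are disjoint, Theorem 1 holds for the shared residual with the same proof. At the widths needed for recovery, however, several neurons select the same item.

**Theorem 4 (Shared residual).** *Run Algorithm 1 with the shared residual in the clean model, with $n=\lceil2k\log k\rceil$. Take $c$ sufficiently large in terms of $k$, and then $d$ sufficiently large. With probability tending to one as $k\to\infty$:*

- *from step $k$ on, every neuron fires on exactly one item;*
- *the weights converge and the loss tends to zero;*
- *the limiting squared cosine between any neuron and any item is $O(1/\log k)$.*

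## 4 RELATED WORKS

Rangamani et al. (2017) study the loss of tied ReLU auto-encoders near the true dictionary, and Nguyen et al. (2018) prove convergence from a nearby initialization. The closest global result is that of Ghosh et al. (2023), for one neuron on orthonormal data with no bias and no norm constraint. There, full-batch descent finds a dense mixture, while constant-step SGD selects one item. In our setting the selection is made by the bias and persists as the step size vanishes.

Chen et al. (2025) prove feature recovery for a bias-adaptation method that targets a prescribed firing frequency. Their model allows several items per sample. Here the frequency is the outcome $M/k$, and we determine its law.

**Polysemantic neurons.** Lecomte et al. (2023) attribute neurons with several features to collisions at initialization. Jermyn et al. (2022) observe that negative biases favor single features. Abedsoltan et al. (2026) prove neuron specialization in a supervised model. We know of no earlier statement of the transition at $\sqrt{2\log k}$ or of the law (1) for a trained neuron.

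**Borrowed techniques.** The analogy with Oja's rule (Oja, 1982) and the use of martingales to confine the iterates come from [D] and Balsubramani et al. (2013). Poisson limits for weakly correlated Gaussian extremes are classical, going back to Berman (1964). A last-crossing law similar to (1) occurs for step-up multiple tests (Finner & Roters, 2001). The log-determinant potential in Part IV was used for tied auto-encoders by Shevchenko et al. (2023). Costa & Tolooshams (2026) also describe the tendency of co-active tied neurons to become orthogonal.

## 5 ANALYSIS

Under Algorithm 1, the threshold first sweeps upward through the initial overlaps while the weight barely moves. The weight then converges without changing its firing set. Parts I and II treat these two stages. Parts III and IV treat the gradient-trained bias and the shared residual. All proofs are in the Appendix.

### 5.1 PART I: THE THRESHOLD SWEEP

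Write $\bar\mu=M^{-1}\sum_{j\in S}\mu_j$ and $\bar z(u)=\langle u,\bar\mu\rangle$.

**Lemma 1 (End of the sweep).** *Suppose $M\ge1$ and $\rho<\Gamma/8$. For either residual, and uniformly over data streams, $u^k\to u^0$ as $t_o\to\infty$, and $\theta^k=q\bar z(u^k)$ for large $t_o$.*

Since $M$ is scale invariant, we can compute it from $\xi_j=\langle\zeta,\mu_j\rangle$. Define
$$N(\tau)=\#\{j:\xi_j>\tau\},\qquad H(\tau)=\sum_j(\xi_j-\tau)_+,\qquad \psi(\tau)=\frac{1}{\bar\Phi(\tau)}\int_\tau^\infty\bar\Phi .$$
The Gaussian mean excess $\psi$ is decreasing, and $\tau\psi(\tau)\to1$. Define $a_L$ by $k\bar\Phi(a_L)=L$, and put $a=a_1\sim\sqrt{2\log k}$.

**Lemma 2 (Initial overlaps).** *Let $\xi_1,\dots,\xi_k$ be jointly Gaussian, with means uniformly $o(\log^{-3/2}k)$ and covariance entrywise within $o(\log^{-2}k)$ of the identity.*

*(i) On every half-line $(x_0,\infty)$, the points $a(\xi_j-a)$ converge in law to a Poisson process of intensity $e^{-x}dx$.*

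*(ii) For every $\delta>0$, all large $L$, and then all large $k$, with probability at least $1-\delta$,*
$$\Big|\frac{N(\tau)}{k\bar\Phi(\tau)}-1\Big|\le\delta,\qquad H(\tau)\ge(1-\delta)\psi(\tau)N(\tau)\qquad(0\le\tau\le a_L). \tag{2}$$

**Lemma 3 (Large norm).** *Under the assumptions of Theorem 2(a), (1) holds, $\Pr(\text{regular})\to1$, and $\Pr(\text{regular},\,S=\{j\})\ge(p-o(1))/k$ uniformly in $j$.*

**Lemma 4 (Small norm).** *Under the assumptions of Theorem 2(b), $\log M/\log k\to1-\beta$ in probability. Both $\Pr(M=1)$ and $\Pr(M\le1)$ have the form $\exp(-k^{1-\beta+o(1)})$.*

### 5.2 PART II: THE EVOLUTION OF THE WEIGHTS

After the sweep, the mean dynamics is Oja's flow
$$\dot u=Au-(u^TAu)u,\qquad A=M\bar\mu\bar\mu^T-\kappa(\kappa-2)\sum_{j\in S}(\mu_j-\bar\mu)(\mu_j-\bar\mu)^T. \tag{3}$$
Because $\kappa>2$, the second term equalizes the overlaps within $S$. This is why the neuron keeps all the items in $S$.

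Put $R_j=z_j/\bar z$, $\bar z^0=\bar z(u^0)$ and $\omega=\Gamma/(2\bar z^0)$. Let $\mathcal R$ be the set of unit vectors satisfying
$$\bar z\ge\bar z^0/2,\qquad R_j\ge q+\omega/2\quad(j\in S),\qquad R_l\le q-\omega/2\quad(l\notin S).$$

**Lemma 5 (Invariant region).** *For a regular initialization, the flow (3) has the following properties in $\mathcal R$:*

- *$\dot{\bar z}>0$ if $\bar z\le3\bar z^0/4$;*
- *$\dot R_j>0$ if $j\in S$ and $R_j\le q+\omega$;*
- *$\dot R_l<0$ if $l\notin S$ and $R_l\ge q-\omega$.*

*The matrix $A$ has exactly one positive eigenvalue, which is at least $1-\chi$. Its unit eigenvector $v_S$ can be chosen in $\mathcal R$, and no point of $\mathcal R$ is orthogonal to it.*

### 5.3 PART III: GRADIENT-TRAINED BIAS

Weight and bias now move together. We show that the active set still only shrinks, and that it shrinks before the overlaps have time to equalize.

**Lemma 6 (No reactivation).** *Under the flow of Theorem 3, an inactive item stays inactive. The neuron converges to the normalized sum of its top $M'\ge M$ items.*

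**Lemma 7 (Fast sweep).** *Let $\delta,\tau_*>0$. Suppose that $\int_0^{\tau_*}d\tau/H<\delta^2$, and that on $[0,\tau_*)$,*
$$N\ge2,\qquad(\kappa-1)(1-N^{-1/2}-\delta)H\ge e^\delta(N+1)\tau .$$
*Then $M'\le N(\tau_*)$.*

### 5.4 PART IV: SHARED RESIDUAL

**Lemma 8 (Division of an item).** *Consider the clean model with the shared residual. Fix $k,n,c$, and condition on values $\xi_{sj}=\langle\zeta_s,\mu_j\rangle$ for which every neuron $s$ has $M=1$ and $\Gamma>0$. Let $I_j$ be the set of neurons with $S=\{j\}$. With probability tending to one as $d\to\infty$, the firing sets are constant from step $k$ on, the weights converge, and every item with $I_j\neq\emptyset$ is reconstructed exactly in the limit. Moreover,*
$$\langle u_s^\infty,\mu_j\rangle^2=\frac{\xi_{sj}^2}{\sum_{i\in I_j}\xi_{ij}^2}+o(1)\quad(s\in I_j),\qquad \langle u_s^\infty,\mu_j\rangle=o(1)\quad(s\notin I_j).$$

## 6 OPEN PROBLEMS

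We have not treated the critical case $\beta=1$, identified the limit law of $M'$, or bounded the required $t_o$. With a shared residual and $c^2$ of order $\log k$, the sets $S$ overlap in a random hypergraph, and we do not know the limit of training. It would also be interesting to locate the transition when each sample contains several items.

## REFERENCES

[D] *Demystifying overcomplete nonlinear auto-encoders: fast SGD convergence towards sparse representation from random initialization.*

Abedsoltan, Boix-Adsera, Kalogiannis, Belkin (2026). Revenge of monosemanticity. arXiv:2608.24007.

Balsubramani, Dasgupta, Freund (2013). The fast convergence of incremental PCA. NIPS.

Berman (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.*

Chen, Sheen, Xiong, Wang, Yang (2025). Taming polysemanticity in LLMs. arXiv:2506.14002.

Costa, Tolooshams (2026). Interference beyond geometry in concept extraction. arXiv:2609.35351.

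Finner, Roters (2001). On the false discovery rate and expected type I errors. *Biometrical J.*

Ghosh, Frei, Ha, Yu (2023). The effect of SGD batch size on autoencoder learning. arXiv:2308.03215.

Jermyn, Schiefer, Hubinger (2022). Engineering monosemanticity in toy models. arXiv:2211.09169.

Lecomte et al. (2023). What causes polysemanticity? arXiv:2312.03096.

Nguyen, Wong, Hegde (2018). Autoencoders learn generative linear models. arXiv:1806.00572.

Oja (1982). Simplified neuron model as a principal component analyzer. *J. Math. Biol.*

Rangamani et al. (2017). Sparse coding and autoencoders. arXiv:1708.03735.

Shevchenko, Kögler, Hassani, Mondelli (2023). Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. arXiv:2212.13468.

Takács (1967). *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley.

## 7 APPENDIX

**Minimizers for one neuron.** In the clean model, with $h_j=z_j-\theta$, the loss $\frac12E\|x-\hat x\|^2$ of one neuron is
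$$\frac12-\frac1{2k}\sum_{j:h_j>0}\big[z_j^2-(z_j-\kappa h_j)^2\big].$$
The sum is at most one. Equality holds exactly when $u$ lies in the span of the active items and all their overlaps equal $\theta/q>0$.

**Derivation of the mean update.** Suppose the neuron fires exactly on $S$ and $\theta=q\bar z$. On a firing sample, the tangential part of the update direction is that of
$$\big(\langle u,x\rangle-(\kappa-1)h\big)x=\big(\bar z/\kappa-(\kappa-2)\langle u,x-\bar\mu\rangle\big)x .$$
On taking expectations, the noise contributes only a multiple of $u$. So the mean tangential update is $\eta_t/(k\kappa)$ times the vector field (3).

***Proof of Theorem 1.*** By Lemma 1, $\theta^k=q\bar z(u^k)$ and $u^k$ is arbitrarily close to $u^0$. At $u^0$ we have $R_j\ge q+2\omega$ on $S$ and $R_l\le q-2\omega$ off $S$. Thus $u^k$ lies in $\mathcal R$, outside the boundary strips of Lemma 5.

In $\mathcal R$, every $z_j$ is at distance at least $\omega\bar z^0/4=\Gamma/8>\rho$ from $q\bar z$. By induction, until the first exit time $T$ from $\mathcal R$, the firing set is $S$ and $\theta^t=q\bar z(u^t)$. For $f$ smooth near $\mathcal R$ and $k\le t<T$, we therefore have
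$$f(u^{t+1})=f(u^t)+\frac{\eta_t}{k\kappa}\dot f(u^t)+\eta_tZ_t+O(\eta_t^2), \tag{4}$$
where the $Z_t$ are bounded martingale differences.

Apply this to $\bar z$ and to each $R_j$. Since $\sum\eta_t^2=O(1/t_o)$, Doob's inequality shows that all partial sums of the last two terms are uniformly $o(1)$ in probability. To leave $\mathcal R$, one of these functions must cross its whole strip, where its drift points inward. Hence $\mathcal F=\{T=\infty\}$ has probability tending to one.

Let $\Lambda\ge7/8$ be the positive eigenvalue of $A$. The function $V=\langle u,v_S\rangle^{-2}-1$ is smooth near the compact set $\mathcal R$. The other eigenvalues are nonpositive, so
$$\dot V=-\frac{2(\Lambda-u^TAu)}{\langle u,v_S\rangle^2}\le-2\Lambda V .$$
For $V_t=V(u^t)1_{\{T>t\}}$, equation (4) gives
$$E[V_{t+1}\mid\text{past}]\le\Big(1-\frac{7/4}{t+t_o}\Big)V_t+\frac C{(t+t_o)^2}.$$
Induction gives $EV_t=O(1/t)$, and supermartingale convergence gives $V_t\to0$ almost surely. Since $\sin^2\le V$ and $\bar z>0$ on $\mathcal R$, the convergence claims follow.

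Finally, $M\langle v_S,\bar\mu\rangle^2\ge\Lambda\ge1-\chi$ and $M\|\bar\mu\|^2\le1+\chi$, which gives the angle bound. If $S=\{j\}$, then $A=\mu_j\mu_j^T$. In general, every $j\in S$ has
$$\langle v_S,\mu_j\rangle\ge q\sqrt{7/(8M)}>1/(8M)\ge\lambda.$$
For $M\ge2$ this is impossible if $v_S$ is parallel to an item. ∎

***Proof of Theorem 2.*** By dominated convergence, we can take $t_o$ so large that all regular neurons behave as in Theorem 1 with probability $1-o(1)$.

(a) By Lemma 3, the expected number of items $j$ having no regular neuron with $S=\{j\}$ is at most $k\exp(-(p-o(1))n/k)$. This proves sufficiency.

For necessity, condition on the data stream, so that the neurons are i.i.d. Let $\pi_j$ be the conditional probability that a neuron converges to $\pm\mu_j$. By Theorem 1, Lemma 3 and Markov's inequality, $\sum_j\pi_j\le p+o(1)$ with high probability. At least $\delta k/4$ items then have $\pi_j\le(1+\delta/2)p/k$. Each is missed with probability at least $k^{-1+\delta/3}$. These events are pairwise negatively correlated, so Chebyshev's inequality shows that some item is missed with probability tending to one.

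(b) By symmetry, $\Pr(S=\{j\})=\Pr(M=1)/k$. Apply Lemma 4, with a union bound over items for sufficiency and over neurons for necessity. ∎

***Proof of Theorem 3.*** Convergence is Lemma 6. Since $M'\ge M$, Lemma 4 gives both lower bounds for $\beta<1$. The upper bound on $M'$ is trivial for $\beta=0$.

If $0<\beta<1$, take $\tau_*=\sqrt{(1-\gamma)\kappa}$ with small $\gamma>0$. If $\beta>1$, take $\tau_*=a_L$. In both cases there is $\nu>1$, independent of $L$, such that $(\kappa-1)\psi(\tau)\ge\nu\tau$ on $[0,\tau_*]$ for large $k$. Choose $\delta<0.1$ small, and then $L$ large, so that
$$\nu(1-\delta)(1-N^{-1/2}-\delta)N\ge e^\delta(N+2)\quad\text{for all }N\ge L/2. \tag{5}$$
Since $1/\psi\le C\varphi/\bar\Phi$ on $[0,\infty)$, (2) also gives $\int_0^{a_L}d\tau/H\le C'/L<\delta^2/2$ for large $L$. Thus Lemma 7 applies on the event (2), and $M'\le2k\bar\Phi(\tau_*)$. As $\gamma$ and $\delta$ are arbitrarily small, the upper bounds on $M'$ follow.

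Now let $\beta>1$. With probability at least $1/2$, the sample $\xi_2,\dots,\xi_k$ satisfies (2) and its maximum $\tau_*$ is at most $a+2/a$. Independently, $\xi_1>a+K/a$ with probability $(e^{-K}+o(1))/k$. Suppose both events hold. By the spare unit in (5), the pointwise conditions of Lemma 7 still hold on $[0,a_L]$.

The interval $[a_L,\tau_*)$ has length at most $(\log L+3)/a$. On it, $2\le N\le2L+1$ and $H\ge(K-2)/a$. Since $\kappa\ge a^2$ for large $k$, all conditions of Lemma 7 hold for a large constant $K$. The neuron then converges to $\mu_1$. By symmetry, $\liminf\Pr(M'=1)\ge e^{-K}/2$. The coupon collector bounds give the width. ∎

***Proof of Theorem 4.*** As $c\to\infty$, $D_m\to z_{(m)}-\bar z_m<0$ almost surely for each $m\ge2$. The probability that all neurons have $M=1$ therefore tends to $(1-2^{-k})^n=1-o(1)$. Each neuron then selects the item with the largest $\xi_{sj}$.

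By binomial and Gaussian tail bounds, with high probability every item is selected at least $\frac14\log k$ times, and every selected $\xi_{sj}^2$ lies in $[\log k,6\log k]$. The law of the $\xi_{sj}$ does not depend on $d$. Lemma 8 and dominated convergence finish the proof. ∎

### 7.1 PART I: THE THRESHOLD SWEEP

***Proof of Lemma 1.*** During the first $k$ steps the weights move by $o(1)$. Below, $z_j$ denotes an initial overlap. Put $\theta_*=q\bar z_M$. By the definition of $\Gamma$, items in $S$ have $z_j\ge\theta_*+\Gamma$, and the others have $z_j\le\theta_*-\Gamma$.

For any integrable $Z$, the function $E[Z\mid Z>\theta]$ is nondecreasing. A threshold of $\theta_*+o(1)$ selects exactly $S$, and $\theta^0\le\theta_*$. By induction, $\theta^t\le\theta_*+o(1)$ for $t\le k$.

Let $m_t=\#\{j:z_j>\theta^t-\Gamma/2\}\ge M$. Only the top $m_t$ items can fire. Their firing probabilities are nondecreasing in their current overlaps, and the projected noise has nonnegative mean given firing. Hence
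$$\theta^{t+1}\ge q\bar z_{m_t}-o(1).$$
If $m_t>M$, the right side is at least $z_{(m_t)}+\Gamma-o(1)$, so $m_{t+1}<m_t$. If $m_t=M$, the firing set is exactly $S$, so $\theta^{t+1}=q\bar z(u^{t+1})$ and $m_{t+1}=M$. The second case is reached by step $k-1$. ∎

***Proof of Lemma 2.*** Fix an integer $\ell$. On a cube of side $C_\ell\sqrt{\log k}$ about the origin, the joint density of any $\ell$ coordinates is $1+o(1/\log k)$ times the standard density. For large $C_\ell$, both measures give mass $O(k^{-\ell-1})$ to the complement. Also $k\bar\Phi(a+x/a)\to e^{-x}$. The factorial moments of the rescaled point counts therefore converge to those of the Poisson process, proving (i).

The cases $\ell=1,2$ give, uniformly for $k\bar\Phi(\tau)\ge1$,
$$E\Big(\frac{N(\tau)}{k\bar\Phi(\tau)}-1\Big)^2\le\frac2{k\bar\Phi(\tau)}+o(1/\log k).$$
Apply Chebyshev's inequality at $0$ and at the $O(\log k)$ positive points where $k\bar\Phi=L_0(1+\delta')^i$. The total failure probability is $O_{\delta'}(1/L_0)+o(1)$. By monotonicity, $N=(1+O(\delta'))k\bar\Phi$ throughout $[0,a_{L_0}]$.

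Take $L\ge L_0/\delta'$. For $0\le\tau\le a_L$, since $\psi$ decreases,
$$H(\tau)\ge\int_\tau^{a_{L_0}}N\ge(1-O(\delta'))\psi(\tau)\big(k\bar\Phi(\tau)-L_0\big)\ge(1-O(\delta'))\psi(\tau)N(\tau).$$
Choose $\delta'$ small and then $L_0$ large. ∎

***Proof of Lemma 3.*** Compute $D_m$ from $\xi$, so that
$$D_m=\xi_{(m)}/\kappa-q(\bar\xi_m-\xi_{(m)}).$$

*Large $m$.* Assume (2) with $\delta<1-\alpha$, and let $m>2L$. If $\xi_{(m)}>0$, let $\tau\uparrow\xi_{(m)}$ in (2) to obtain
$$-D_m\ge q(1-\delta)\psi(a_L)-a_L/\kappa=(1-\delta-\alpha+o(1))/a.$$
If $\xi_{(m)}\le0$, then $-D_m\ge qH(0)/k$, which is bounded away from zero. In particular, $M\le2L$.

*Fixed $m$.* Let $X_1>X_2>\cdots$ be the limiting Poisson points. By Rényi's representation of exponential order statistics, the variables $i(X_i-X_{i+1})$ are independent standard exponentials. Let $T_m$ be their partial sums, with $T_0=0$. Jointly for fixed $m$,
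$$aD_m\Rightarrow\alpha-T_{m-1}/m.$$
The limit is almost surely nonzero unless $m=1$ and $\alpha=0$. In that case $D_1=\xi_{(1)}/\kappa$ is still positive with high probability, and has order $a/\kappa$.

Let $\Pi$ be the unit-rate Poisson counting process with arrival times $T_i$, and put $Y_m=m-\Pi(\alpha m)$. The two preceding paragraphs show that $M$ converges in law to the last $m$ with $Y_m\le1$. The walk $Y$ rises by at most one per step, so it equals one at that time.

The ballot theorem (Takács, 1967) states that, for i.i.d. nonnegative integer variables of mean $\alpha<1$, the probability that the $l$th partial sum is below $l$ for every $l\ge1$ is $1-\alpha$. The limiting probability of $M=m$ is therefore $(1-\alpha)\Pr(\Pi(\alpha m)=m-1)$. This is (1).

*Regularity.* The same estimates show that $\|\zeta\|\Gamma\kappa/a$ is bounded away from zero in probability. Since $\|\zeta\|=O(\sqrt d)$ in probability, $\rho/\Gamma\to0$. If $\beta<\infty$, then $\lambda\kappa\to0$ and $M$ is tight. If $\beta=\infty$, then $M=1$ with high probability. In both cases $\chi\to0$.

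*A specified item.* Condition on $\xi_j=a+x/a$. The other coordinates satisfy the hypotheses of Lemma 2. For large $L$, adding one point preserves (2) with $2\delta$ in place of $\delta$. We still have $\|\zeta\|=O(\sqrt d)$ in probability, because a volume bound gives $\log k=O(d)$.

The argument above thus applies to the Poisson process with $x$ inserted. For almost every $x$, the conditional probability of $\{\text{regular},S=\{j\}\}$ tends to $f(x)$, the probability that $x$ is the top point and the limiting value of $M$ is one. Now $k\varphi(a+x/a)/a\to e^{-x}$, and the Mecke formula gives $\int e^{-x}f(x)\,dx=p$. Fatou's lemma proves the claim along every sequence $j=j(k)$. ∎

***Proof of Lemma 4.*** Put
$$F(\tau)=(\kappa-1)H(\tau)-\tau N(\tau)=\kappa N(\tau)\big(q\bar\xi_{N(\tau)}-\tau\big).$$
If $F(\tau)\le0$, then $M\ge N(\tau)$. Conversely, if $M\ge1$, then at the positive point $q\bar\xi_M$ we have $N=M$ and $F=0$. So $F>0$ on $[0,\tau]$ implies $M\le N(\tau)$.

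Fix a small $\gamma>0$ and set $\tau_\pm=\sqrt{(1\pm\gamma)\kappa}$. Then
$$n_\pm:=k\bar\Phi(\tau_\pm)=k^{1-(1\pm\gamma)\beta+o(1)}.$$

*Lower bound on $M$.* A Gaussian excess over $\tau_+$ is stochastically dominated by an exponential of rate $\tau_+$. The event $F(\tau_+)>0$ requires $\tau_+H(\tau_+)>(1+\gamma)N(\tau_+)$. Chernoff bounds for the binomial count, and then for the sum of excesses, give
$$\Pr(M<n_+/2)\le2e^{-c_\gamma n_+}$$
for some $c_\gamma>0$. This also bounds $\Pr(M\le1)$ from above.

If $\beta=0$, we are done: $M\le k$, and $M=1$ whenever exactly one $\xi_j$ is positive, which has probability $k2^{-k}$. Assume from now on that $\beta>0$.

*Upper bound on $M$.* We have $(\kappa-1)\psi(\tau_-)/\tau_-\to1/(1-\gamma)$. By (2), with high probability $F>0$ on $[0,\tau_-]$, and so $M\le2n_-$.

*Lower bound on $\Pr(M=1)$.* Condition on the set $I=\{j:\xi_j>\tau_-\}$ and on all values outside it. Put $m=|I|$ and $y=2\sqrt{\log k}$. Raising a value in $I$ increases $F$ on $[0,\tau_-]$, and $\max_j\xi_j\le y$ with high probability. Hence, with probability at least $1/2$, the conditioning satisfies $1\le m\le2n_-$ and guarantees $F>0$ on $[0,\tau_-]$ whenever all values in $I$ are at least $y$.

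Require the $i$th member of $I$ to lie in $[y_i,y_i+1]$, where $y_i=y(m/i)^{1/3}$. This has conditional probability at least
$$\prod_{i\le m}\varphi(y_i+1)\ge e^{-Cm\log k}.$$
On this event $1\le M\le m$. For $2\le l\le m$, at least a third of the indices $i\le l$ have $y_i\ge2^{1/3}y_l$. Thus $\bar\xi_l\ge1.08\,y_l$, while $\xi_{(l)}\le y_l+1$. Since $q\to1$, we get $D_l<0$ for large $k$, and so $M=1$. Letting $\gamma\to0$ proves all the claims. ∎

### 7.2 PART II: THE EVOLUTION OF THE WEIGHTS

***Proof of Lemma 5.*** Put $K=\kappa(\kappa-2)$ and $\delta_j=R_j-1$ for $j\in S$. Then
$$Au=\bar z\sum_{j\in S}(1-K\delta_j)\mu_j .$$
In $\mathcal R$, the $\delta_j$ sum to zero and exceed $-1/\kappa$. Hence $\sum|\delta_j|\le2(M-1)/\kappa$. For every item $l$, it follows that
$$\langle Au,\mu_l\rangle/\bar z=1_{\{l\in S\}}(1-K\delta_l)+e_l,\qquad|e_l|\le\chi .$$
With $\bar e$ the mean of $e_j$ over $S$, we obtain
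$$\begin{aligned}
\dot{\bar z}&=\bar z(1+\bar e-u^TAu),\\
\dot R_j&=-\big((\kappa-1)^2+\bar e\big)\delta_j+e_j-\bar e&&(j\in S),\\
\dot R_l&=e_l-(1+\bar e)R_l&&(l\notin S).
\end{aligned}$$
Also $\Gamma\le D_M\le\bar z^0/\kappa$, so $\omega\le1/(2\kappa)$. We check the three strips, using $\kappa\ge9/4$.

- In the first, $u^TAu\le M\bar z^2\le\frac9{16}\cdot\frac98<\frac78$.
- In the second, $\delta_j\le-1/(2\kappa)$, so $\dot R_j\ge\frac{(\kappa-1)^2-1/8}{2\kappa}-\frac14>0$.
- In the third, $R_l\ge1-\frac3{2\kappa}\ge\frac13$, so $\dot R_l\le\frac18-\frac7{24}<0$.

Thus $\mathcal R$ is invariant. The flow is the normalization of $e^{tA}u$, and for $u\in\mathcal R$,
$$\langle e^{tA}u,\bar\mu\rangle\ge e^{(1-\chi)t}\bar z(u).$$
The matrix $A$ is a rank-one matrix minus a positive semidefinite one, so it has at most one positive eigenvalue. The growth bound shows that this eigenvalue exists, is at least $1-\chi$, and has an eigenvector not orthogonal to $u$. The flow converges to a unit eigenvector for it, which lies in the closed set $\mathcal R$. ∎

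### 7.3 PART III: GRADIENT-TRAINED BIAS

***Proof of Lemma 6.*** Sums run over the $m$ currently active items. For these items put $h_j=z_j-\theta$ and $g_j=\theta-(\kappa-2)h_j$. Set $g_j=0$ for the others. After rescaling time by $k$, the flow is
$$\dot z_j=g_j-\Lambda z_j,\qquad\Lambda=\sum g_jz_j,\qquad\dot\theta=P:=(\kappa-1)\sum h_j-m\theta .$$

We claim that $P$ and $Y=P+\Lambda\theta$ stay positive. Both are positive initially. Switching off an item increases them by $\theta$ and $\theta-\theta^3\ge0$, respectively. Between switches, differentiation gives
$$\begin{aligned}
\dot P&=m\theta-(\kappa-2+\Lambda)P-\kappa mY,\\
\dot\Lambda&=(\kappa-1)Y\sum z_j-(\kappa-2)\Lambda+\|g\|^2-2\Lambda^2 .
\end{aligned}$$
Consider a first time at which $P$ or $Y$ reaches zero. Then $\theta>0$.

*Case $P=0$.* With $\bar z$ the mean active overlap,
$$\Lambda=m\bar z^2/\kappa-(\kappa-2)\sum(z_j-\bar z)^2\le1/\kappa.$$
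Equality holds only at an equilibrium, which a smooth flow cannot reach in finite time. Hence $\dot P=m\theta(1-\kappa\Lambda)>0$, a contradiction.

*Case $Y=0<P$.* For $m=1$ we have $Y=P(1-\theta z)+\theta zh>0$, so $m\ge2$. Here $\Lambda<0$ and $P=\theta|\Lambda|$. The nonnegative numbers $\theta-g_j$ sum to $m\theta+P-\sum h_j<\theta(m+|\Lambda|)$. Therefore
$$|\Lambda|=\sum(\theta-g_j)z_j-\theta\sum z_j<\theta z_{\max}|\Lambda|+m\theta h_{\max}.$$
From $\sum z_j^2\le1$ we get $\theta^2+z_{\max}^2\le1$ and $m\theta^2+h_{\max}^2\le1$. Thus $\theta z_{\max}\le1/2$ and $m\theta h_{\max}\le\sqrt m/2$, so $\Lambda^2<m$. Also $\Lambda^2\le\|g\|^2$. It follows that
$$\dot Y=\theta\big(m+\|g\|^2-2\Lambda^2\big)>0,$$
again a contradiction. This proves the claim.

For an inactive item, $\frac d{dt}(\theta-z_l)=Y-\Lambda(\theta-z_l)$, so it stays inactive. All active overlaps obey the same affine equation
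$$\dot z_j=(\kappa-1)\theta-(\kappa-2+\Lambda)z_j. \tag{6}$$
Their order is preserved, and they switch off from the bottom. While the top $M$ are active, (6) keeps $z_{(M)}-q\bar z_M$ positive. When only these remain, $P>0$ means $\theta<q\bar z_M<z_{(M)}$. Hence none of them switches off.

After the last switch we have a smooth gradient flow in a compact set, so all limit points are critical. At such a point, $\theta>0$ and (6) force equal active overlaps. Then $P=0$ gives $g_j=z_j/\kappa>0$. The equation $\sum g_j\mu_j=\Lambda u$ identifies $u$ as the normalized sum. ∎

***Proof of Lemma 7.*** By (6), active overlaps have the form $z_j=Q(\xi_j+B)$, where
$$\dot Q=-(\kappa-2+\Lambda)Q,\qquad Q\dot B=(\kappa-1)\theta,\qquad Q(0)=1/\|\zeta\|,\qquad B(0)=0.$$
Define $\tau$ by $\theta=Q(\tau+B)$. Then $h_j=Q(\xi_j-\tau)$ and $Q\dot\tau=Y-\theta$. As long as $\tau$ has been increasing, the active set is $\{j:\xi_j>\tau\}$. Using $z_jg_j\ge-(\kappa-1)h_j$ and $\theta\le N^{-1/2}$, we obtain
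$$\dot\tau\ge(\kappa-1)(1-N^{-1/2})H-(N+1)(\tau+B),\qquad\dot B=(\kappa-1)(\tau+B).$$
Up to time $\delta/(\kappa-1)$, the second equation gives $\tau+B\le e^\delta\tau$. While $\tau<\tau_*$, the hypothesis then gives $\dot\tau\ge\delta(\kappa-1)H>0$, so $\tau$ does keep increasing. By the integral bound, it reaches $\tau_*$ before time $\delta/(\kappa-1)$. By Lemma 6, the items switched off by then never return. ∎

### 7.4 PART IV: SHARED RESIDUAL

***Proof of Lemma 8.*** Constants may depend on $k,n,c$ and the $\xi_{sj}$, but not on $d$. With probability tending to one, $\|\zeta_s\|\sim\sqrt d$ for every $s$, and distinct initial directions have inner product $O(d^{-1/3})$. By Lemma 1, we may start at step $k$, with arbitrarily small changes to these directions.

While every neuron fires only on its selected item, the groups $I_j$ evolve separately. We analyze this evolution and check the firing sets at the end.

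Fix an item $\mu$, and let $U$ have the $m\ge1$ directions of its group as columns. Put
$$z=U^T\mu,\qquad G=U^TU=I+E,\qquad r=\mu-Uz,\qquad y=U^Tr=-Ez .$$
Each draw of $\mu$ makes a normalized Euler step for
$$\dot u_i=(I-u_iu_i^T)(y_i\mu+z_ir/\kappa). \tag{7}$$
The sizes of these steps almost surely have infinite sum. For large $t_o$, they follow (7) arbitrarily closely on any fixed time interval. Both the flow and its discretization remain in the span of $\mu$ and the group's starting directions.

*The directions stay almost orthogonal.* With $\Delta=\operatorname{diag}(y_iz_i)$,
$$\dot G=(1+1/\kappa)(yz^T+zy^T-\Delta G-G\Delta).$$
Since $(G^{-1}-I)z=G^{-1}y$, this gives
$$\frac d{dt}\log\det G=2(1+1/\kappa)\,y^TG^{-1}y\ge0 .$$
As $\operatorname{tr}E=0$, the quantity $-\log\det G$ is comparable to $\|E\|^2$ near $E=0$. So $\|E\|=O(d^{-1/3})$ at all times.

*The overlaps grow in proportion.* Equation (7) now gives
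$$\dot z=\kappa^{-1}(1-\|z\|^2)z+O(d^{-1/3}\|z\|).$$
Initially $\|z\|$ has order $d^{-1/2}$. It increases until a time $T=O(\log d)$ at which $1-\|z\|^2=d^{-1/4}$. During this interval, $z/\|z\|$ moves by $O(d^{-1/3}\log d)$.

Up to an isometry of the $(m+1)$-dimensional span, the configuration at time $T$ is therefore within $o(1)$ of a fixed reference configuration. There $G=I$ and $\mu=Uz^*$, where $z^*$ is the normalization of the positive vector $(\xi_{ij})_{i\in I_j}$. In particular, $\|r(T)\|=o(1)$.

*The remaining movement is small.* We have
$$-\tfrac12\tfrac d{dt}\|r\|^2=\sum_i\langle z_ir+y_i\mu,\dot u_i\rangle .$$
Regard the right side as a quadratic form in $r$, with $y=U^Tr$. At the reference configuration, writing $r=Uy+r_\perp$, it equals
$$\|r_\perp\|^2/\kappa+(1+1/\kappa)\sum_{i<l}(z_i^*y_l+z_l^*y_i)^2 .$$
For $m\ge3$ this is positive definite. For $m=2$, the identity $y=-Ez$ imposes $z_1y_1=z_2y_2$, and for $m=1$ it imposes $y=0$. The form is positive definite under these constraints as well.

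By compactness, the form is at least $2\nu\|r\|^2$ for actual residuals in a fixed neighborhood of the reference configuration, for some $\nu>0$. In that neighborhood, a small step of size $\eta$ multiplies $\|r\|$ by at most $1-\nu\eta$ and moves $U$ by $O(\eta\|r\|)$. The total later movement is thus $O(\|r(T)\|)=o(1)$. The iterates stay in the neighborhood and converge, with $r\to0$ and limiting overlaps $z^*+o(1)$.

*The firing sets do not change.* Each $z_i$ stays positive, so it exceeds its threshold $qz_i$. For another item $\mu'$, let $z'=U^T\mu'$. The spanning vectors are almost orthonormal and have overlap $O(d^{-1/2})$ with $\mu'$. Hence $\|z'\|\le Cd^{-1/2}$ at all times, which also proves the last claim of the lemma.

After a bounded flow time, every $qz_i$ exceeds $2Cd^{-1/2}$ and stays above it. Before then, (7) gives $\|\dot z'\|=O(\|z\|^2\|z'\|)=O(d^{-3/2})$, while $z_i(t)=(1+o(1))e^{t/\kappa}z_i(0)$. The initial gap $qz_i-z_i'$ is positive and of order $d^{-1/2}$, so it stays positive. Thus no neuron fires on a second item. ∎
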